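# A Cube-Root Lower Bound for Randomized Transpose-Free Newton and Quasi-Newton Methods for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a complementarity problem with $F(x)=Mx+q$, the standard smoothing Newton, semismooth Newton and interior point methods all solve linear equations with matrices $D_1+D_2M$, where $D_1$ and $D_2$ are diagonal. We bound from below the number of such equations needed by any method that has no other access to $M$, and in particular no access to $M^T$. The method may be randomized, and may use exact arithmetic and unlimited computation between solves. We construct random strongly monotone, nonsymmetric linear complementarity problems of dimension $n$ and condition number $O(n^{2/3})$ on which every such method needs $\Omega(n^{1/3}/\log^{13}n)$ solves to reach relative error $1/2$. The bound holds for every choice of reformulation, smoothing function, line search and secant update within this model. For problems whose Cayley transform has norm at most $1-1/K$, with $K\le n^{1/3}$, the bound is sharp up to logarithmic factors: about $K$ solves are necessary and sufficient.

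**Key words:** Mixed complementarity problem, smoothing Newton method, quasi-Newton method, randomized algorithm, oracle complexity

## 1. Introduction

Given a box $X\subset R^n$ and a mapping $F:R^n\to R^n$, the mixed complementarity problem (MCP) asks for a point $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. We consider one of its most benign cases,

$$x\ge0,\qquad F(x)=Mx+q\ge0,\qquad x^TF(x)=0, \tag{1.1}$$

where $M$ is positive definite but not necessarily symmetric. A lower bound for (1.1) applies to every class of MCPs that contains it. The unique solution $x^*$ of (1.1) is the zero of

$$\Phi(x)=2\min\{x,F(x)\}=x+F(x)-|x-F(x)|. \tag{1.2}$$

Li and Fukushima [14] introduced a general notion of MCP-function and derived from one such function a smoothing Newton method and a smoothing Broyden-like method. They stressed that each iteration needs only one $n$-dimensional linear equation. For (1.1), their Newton equation has the form

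$$(D_1+D_2M)d=f, \tag{1.3}$$

with diagonal $D_1$ and $D_2$. Replacing their MCP-function or its smoothing changes $D_1$, $D_2$ and $f$, but preserves the form (1.3); see also [6, 20]. This suggests asking how few equations (1.3) the best possible method needs.

Several upper bounds are known. Interior point methods solve monotone problems in $O(\sqrt n)$ iterations per digit [12]. For smoothing methods, Burke and Xu [5] gave bounds that depend on the conditioning of $M$, and Dai, Diao, Liu and Zhang [7] obtained the square-root bound for symmetric cone programs. Vladu [27] reached the exponent $1/3$ for symmetric M-matrices. See [16] for further recent work on Newton steps for (1.1), and [13] for the use of randomized reweighting in path following.

The classical lower bounds concern particular methods. Todd and Ye [24] proved an $\Omega(n^{1/3})$ bound for a family of long-step interior point methods for linear programs. The bounds in [2, 9] apply to methods that follow a central path, and the bound in [10] to a globalized Newton-min method. Bounds for arbitrary randomized methods are known when the matrix is accessed through products with vectors [4, 8, 22, 23], but the linear equations that are hard in that model are solved by a single equation (1.3). The bounds for proximal oracles in [1] assume a zero-respecting method.

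In this paper, we prove that every randomized method that accesses $M$ only through (1.3) needs $n^{1/3}$ equations, up to logarithmic factors. We assume nothing about the iterates: they need not follow a path, decrease a merit function or lie in a span. We are not aware of a published bound of this kind.

The scope of the result is as follows. Each right-hand side counts as one solve. Products with $M^T$ and direct access to the entries of $M$ are excluded, so the result does not cover Levenberg-Marquardt steps, gradient steps on a merit function, or Gauss-Seidel sweeps. Our matrices are nonsymmetric. The constants and logarithmic factors are not optimized, and the result is asymptotic.

The hard problem hides a chain of sparse vectors in Gaussian noise, each vector being a linear image of the absolute value of its predecessor. A linear solve can advance only logarithmically many links along this chain. The main difficulty is that a method may also probe all later links in advance. In the dimension we use, such probes do hit the hidden supports, and we must show that the method cannot exploit the hits.

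Hidden chains go back to Nemirovsky and Yudin [18], and truncated likelihood ratios for adaptive matrix queries were used in [23]. The cancellation of noise in (3.3) is reminiscent of the feedback scheme of Schalkwijk and Kailath [21]. Lemma 3.2 uses Maurey's sampling argument.

Section 2 defines the class of methods and states the main theorem. Section 3 constructs the random problem and establishes its properties. Section 4 estimates the information that a method obtains, and Section 5 completes the proof.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $P_U$ is the orthogonal projector onto a subspace $U$, and $\mathbf 1$ is the vector of ones. Absolute values and positive parts are taken elementwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Newton-Type Methods and Their Complexity

**Definition 1** *A Newton query consists of diagonal matrices $D_1,D_2$ and a vector $f$. Its answer is the pair $(d,Md)$, where $d$ solves (1.3), or a report that $D_1+D_2M$ is singular. A Newton-type method is given $n$ and $q$, makes Newton queries, and returns a point $\hat x$. Each query and the output are arbitrary measurable functions of a random seed and the earlier answers.*

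The choice $D_1=I$, $D_2=0$ evaluates $F$. Line searches are free, since $F(x+\lambda d)=F(x)+\lambda Md$. Thus Definition 1 includes the smoothing Newton method of [14], and also its Broyden-like method when the initial matrix is independent of $M$. It includes the usual semismooth Newton, active set and primal-dual interior point steps for (1.1), and every adaptive combination of them.

For $K\ge1$, let

$$\mathcal M(n,K)=\{(I-W)(I+W)^{-1}\ :\ W\in R^{n\times n},\ \|W\|\le1-1/K\}. \tag{2.1}$$

If $M\in\mathcal M(n,K)$, then $\|(I-M)x\|\le(1-1/K)\|(I+M)x\|$ for all $x$. It follows that $x^TMx\ge\|x\|^2/(4K)$. Also $\|M\|\le2K$ and $\|I+M\|\le2K$. Hence $F$ is strongly monotone, and the condition number of $M$ is at most $8K^2$.

As the smoothing parameter of [14] tends to infinity, the Newton equation of that paper for (1.1) becomes

$$(I+M)d=-\Phi(x). \tag{2.2}$$

The step $x\mapsto x+d$ is a form of the Peaceman-Rachford iteration [15]. We record its well-known rate.

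**Proposition 2.1** *Let $M\in\mathcal M(n,K)$ and $0<\epsilon<1$. Starting from $0$, iteration (2.2) gives $\|x-x^*\|\le\epsilon\|x^*\|$ after $\lceil K\ln(2K/\epsilon)\rceil$ Newton queries. Moreover, $\|x-x^*\|\le K\|\Phi(x)\|$ for every $x$.*

**Proof** By (1.2),

$$(I+M)(x-x^*)-\Phi(x)=|x-F(x)|-|x^*-F(x^*)|.$$

The left side equals $(I+M)(x+d-x^*)$. The right side has norm at most $\|(I-M)(x-x^*)\|\le(1-1/K)\|(I+M)(x-x^*)\|$. Both assertions now follow from $\|v\|\le\|(I+M)v\|\le2K\|v\|$. □

Our main result is the following.

**Theorem 2.1** *There are absolute constants $c>0$ and $K_0$ with the following property. Suppose that $K_n:=\min\{K,n^{1/3}\}\ge K_0$. Then there are a unit vector $q$ and a probability distribution on $\mathcal M(n,K)$ such that every Newton-type method making at most*

$$cK_n/\log^{13}K_n$$

*queries returns, with probability at least $1-1/K_n$, a point satisfying*

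$$\|\hat x-x^*\|>\tfrac12\|x^*\|\qquad\text{and}\qquad\|\Phi(\hat x)\|\ge K_n^{-1/2}\|\Phi(0)\|. \tag{2.3}$$

The distribution does not depend on the method. Taking $K=n^{1/3}$ gives the bound stated in the abstract. Combining the theorem with Proposition 2.1 gives the next corollary.

**Corollary 2.1** *Let $K_0\le K\le n^{1/3}$. Consider Newton-type methods that attain relative error $1/2$ with probability at least $1/2$ for every $M\in\mathcal M(n,K)$ and every $q$. The least worst-case number of queries of such a method lies between $cK/\log^{13}K$ and $\lceil K\ln(4K)\rceil$.*

In this range, therefore, no Newton-type method improves on the fixed matrix in (2.2) by more than logarithmic factors.

## 3. A Random Complementarity Problem and Its Properties

Let $m$ be a sufficiently large integer, and put

$$\ell=\lceil\log_2m\rceil,\quad k=\ell^{32}m,\quad N=km,\quad \eta=\ell^{-8},\quad b=\ell^8m,\quad B=\ell^{10}m,\quad p=\ell^2. \tag{3.1}$$

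We call a quantity, or an event with that probability, *negligible* if it is at most $Ce^{-c\ell^2}$. Square roots of negligible quantities, and sums of $m^{O(1)}$ of them, are negligible. Standard probability inequalities used without a reference can be found in [3, 26].

Divide the coordinates of $R^N$ into $k$ groups of size $m$. Let $\mathcal Z$ be the set of vectors with exactly one nonzero entry in each group, that entry being $\pm1/\sqrt k$. For $z\in\mathcal Z$, define

$$\bar z=\frac{|z|-\mathbf 1/(m\sqrt k)}{\sqrt{1-1/m}}.$$

Both $z$ and $\bar z$ are unit vectors, and $\bar z\perp\mathbf 1$.

The unknown of our problem has $m+1$ *blocks*, numbered $t=0,\ldots,m$. Each block consists of $\ell$ *slots* of length $N$. Fix $z_{0,1},\ldots,z_{0,\ell}\in\mathcal Z$, and draw the *hidden vectors* $z_{t,r}$, $1\le t\le m$, $1\le r\le\ell$, independently and uniformly from $\mathcal Z$. Choose $\gamma_r>0$ with $\gamma_{r+1}=\gamma_r/2$ and $\sum_r\gamma_r^2=1$, and set

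$$s_t=(\gamma_rz_{t,r})_{r=1}^{\ell},\qquad \bar s_t=(\gamma_r\bar z_{t,r})_{r=1}^{\ell}. \tag{3.2}$$

Let $\Pi$ be the projector that subtracts the mean of each slot. Let $G_{t,r}$ be independent $N\times\ell N$ standard Gaussian matrices, and put

$$\Gamma_{t,r}=G_{t,r}(\Pi-\bar s_{t-1}\bar s_{t-1}^T),\qquad\kappa=\frac1{18\sqrt{\ell N}}.$$

Define $W_t$ by stacking the $\ell$ matrices

$$W_{t,r}=\gamma_rz_{t,r}\bar s_{t-1}^T+\kappa\big(\Gamma_{t,r}-2z_{t,r}z_{t,r-1}^T\Gamma_{t,r-1}\big), \tag{3.3}$$

where the last term is omitted for $r=1$. Finally, let

$$(W\xi)_0=0,\quad (W\xi)_t=(1-2/m)W_t\xi_{t-1},\quad M=(I-W)(I+W)^{-1},\quad q=(-|s_0|,0,\ldots,0). \tag{3.4}$$

The matrix $M$ is always defined and is unit lower triangular.

**Proposition 3.1** *Outside a negligible event, $\|W\|\le1-1/m$. The solution of (1.1) is then given by $x_0^*=|s_0|$ and $x_t^*=\lambda_ts_t^+$ for $t\ge1$, where the numbers $\lambda_t\in[c,2]$ are deterministic.*

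**Proof** Outside a negligible event, each matrix obtained by stacking $G_{t,1},\ldots,G_{t,\ell}$ has norm at most $3\sqrt{\ell N}$. Write $W_t=s_t\bar s_{t-1}^T+E$. Then $E\bar s_{t-1}=0$ and $\|E\|\le1/2$. Since $2\gamma_r=\gamma_{r-1}$, the sum defining $E^Ts_t$ telescopes:

$$E^Ts_t=\kappa\gamma_\ell\Gamma_{t,\ell}^Tz_{t,\ell},\qquad\|E^Ts_t\|\le\gamma_\ell/6.$$

For a scalar $a$ and $v\perp\bar s_{t-1}$, we get

$$\|W_t(a\bar s_{t-1}+v)\|^2\le(1+\gamma_\ell^2)a^2+\big(\tfrac1{36}+\tfrac14\big)\|v\|^2.$$

As $\gamma_\ell^2\le1/m$, this proves the norm bound.

Next, $W_t|s_{t-1}|=\sqrt{1-1/m}\,s_t$. Put $\lambda_t=2\big((1-2/m)\sqrt{1-1/m}\big)^t$, $y_0=|s_0|$ and $y_t=\lambda_ts_t$. Then $W(|y|-q)=y+q$. This is equivalent to $My^++q=(-y)^+$, so $x^*=y^+$. □

The conditional laws of the hidden vectors will have the following form. For $h\in R^N$, let $\mu_h$ be the probability measure on $\mathcal Z$ proportional to $\exp(\sqrt k\,h^Tz)$, with expectation $E_h$. For $y\in R^N$, let $h(y)$ be the projection of $y/\sqrt k$ onto $[-\eta,\eta]^N$, and define

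$$\phi_1(y)=E_{h(y)}z,\qquad\phi_2(y)=E_{h(y)}\bar z,\qquad\phi_3(y)=\phi_1(y)-\sqrt k\,h(y)/N.$$

**Lemma 3.1** *Let $\|h\|_\infty\le\eta$ and $z\sim\mu_h$.*

*(i) The groups of $z$ are independent, and each entry is nonzero with probability at most $2/m$. Given the support, the signs are independent, with means in $[-\eta,\eta]$. The covariance matrices of $z$ and $\bar z$ have norm at most $C/N$.*

*(ii) For each subspace $U$ with $\dim U\le m$, we have $\|P_U\bar z\|\le\ell^2/\sqrt k$ outside a negligible event.*

*(iii) For $i=1,2,3$, the map $\phi_i$ is Lipschitz with constant $C\eta^{i-1}/N$. It has mean zero under every law $N(0,s^2I)$, $s\ge0$.*

**Proof** Let $\zeta$ be one group of $\sqrt k\,z$. Then

$$\pi_i:=P(\zeta_i\ne0)=\frac{\cosh h_i}{\sum_{i'}\cosh h_{i'}}=\frac{1+O(\eta^2)}m,\qquad E\zeta_i=\pi_i\tanh h_i,$$

where the sum is over the group. This gives (i), and also $\|E_h\bar z\|\le C\eta^2/\sqrt m=C/\sqrt k$.

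For (ii), we use the following form of Bernstein's inequality [19]. If independent centered vectors have norms at most $R$ and second moments summing to at most $v$, then their sum has norm greater than $s$ with probability at most $2\exp(-s^2/(2v+2Rs/3))$. Apply it to the contributions of the groups to $P_U(\bar z-E_h\bar z)$, with $R=C/\sqrt k$, $v=Cm/N=C/k$ and $s=\ell^2/(2\sqrt k)$.

For (iii), the Jacobians of $E\zeta$ and $E|\zeta|$ with respect to $h$ are

$$\operatorname{diag}(\pi)-E\zeta\,E\zeta^T=\frac{I+O(\eta^2)}m,\qquad \operatorname{diag}(E\zeta)-\pi\,E\zeta^T=O(\eta/m),$$

with errors measured in spectral norm. The Lipschitz bounds follow. The maps $\phi_1$ and $\phi_3$ are odd. The map $\phi_2$ commutes with permutations within a group and sums to zero on each group. Hence all three means vanish. □

For a finite measure $\nu$ and a vector-valued function $v$, define the seminorm

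$$\|v\|_\nu=\sup_{\|e\|=1}\Big(\int(e^Tv)^2\,d\nu\Big)^{1/2}.$$

**Definition 2** *A matrix $Y$ with $N$ rows and at most $m$ columns is regular if $\|Y^TY/N-I\|\le\eta^2$ and*

$$\|\phi_i(Y\beta)\|_\nu\le C_0\,\eta^{i-1}N^{-1/2}(\|\beta\|_\nu+1),\qquad i=1,2,3, \tag{3.5}$$

*for every measure $\nu$ of mass at most $2$ on the ball $\|\beta\|^2\le B$. Here $C_0$ is a sufficiently large absolute constant. A matrix with no columns is regular.*

It is essential that $\nu$ in (3.5) may depend on $Y$.

**Lemma 3.2** *A standard Gaussian matrix with $N$ rows and at most $m$ columns is regular outside a negligible event.*

**Proof** The condition on $Y^TY$ follows from the usual bounds on extreme singular values. Let $\phi$ be one of the $\phi_i$, divided by its Lipschitz bound from Lemma 3.1.

Fix a $1$-net of the ball with $e^{O(m\ell)}$ points, and put $H=B\ell$. For a matrix $A=(\beta_1,\ldots,\beta_H)$ of net points and a unit vector $v\in R^H$, consider

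$$\Psi(Y)=\sum_{i=1}^Hv_i\phi(Y\beta_i).$$

This map has mean zero. It is $\|A\|$-Lipschitz in the Frobenius norm, since $\|\Psi(Y)-\Psi(Y')\|\le\|(Y-Y')A\|_F$. The Gaussian Poincaré inequality gives $E\|\Psi\|^2\le N\|A\|^2$. By Gaussian concentration, $\|\Psi\|\le2\sqrt N\|A\|$ with probability at least $1-e^{-N/2}$.

Take a union bound over all $A$ and over a $1/2$-net of vectors $v$. This is possible because $Hm\ell=\ell^{12}m^2=o(N)$. Outside a negligible event we obtain, for all such $A$,

$$\|(\phi(Y\beta_1),\ldots,\phi(Y\beta_H))\|\le4\sqrt N\|A\|. \tag{3.6}$$

Now let $\nu$ be a probability measure on the net, and draw the $\beta_i$ independently from it. The matrix Chernoff bound [25, Theorem 5.1.1] gives $E\|A\|^2\le2H\|\beta\|_\nu^2+B\ln m$. By (3.6), for each unit vector $e$,

$$H\int(e^T\phi(Y\beta))^2d\nu\le16N\,E\|A\|^2\le CNH(\|\beta\|_\nu^2+1).$$

A general $\nu$ reduces to this case by adding mass at $0$, halving, and rounding to the net. Rounding changes $\beta$ by at most $1$ and $\phi(Y\beta)$ by at most $2\sqrt N$. □

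The last two lemmas of this section show that a linear map cannot imitate $z\mapsto\bar z$.

**Lemma 3.3** *Let $\|h\|_\infty\le\eta$ and $z\sim\mu_h$. Let $S$ be a fixed diagonal matrix and $U$ a fixed subspace with $\mathbf 1\in U$ and $\dim U\le m$. Outside a negligible event, the distance from $\bar z$ to $U+\operatorname{span}\{Sz\}$ exceeds $1/40$.*

**Proof** Put $\zeta=\sqrt k\,z$. If the distance is at most $1/40$, there are $\lambda\in R$ and $v\in U$ such that

$$\big|\,|\zeta_i|-\lambda S_{ii}\zeta_i-v_i\big|<1/4 \tag{3.7}$$

for all but $k/100$ indices. Split the support of $z$ into the set $I_+$ of the $\lceil k/2\rceil$ indices with the largest $|S_{ii}|$, ties being broken by index, and the remainder $I_-$. By Sauer's lemma, the family $\mathcal A$ of sets $\{i:v'_i>0\}$, $v'\in U$, has at most $(N+1)^m=e^{o(k)}$ members.

Suppose first that $|\lambda S_{ii}|\ge1/2$ on $I_+$. By (3.7), the sign of $S_{ii}\zeta_i$ equals the sign of $\lambda(1-v_i)$ for all but $k/100$ indices of $I_+$. Note that $\lambda(\mathbf 1-v)\in U$. Given the support, such agreement with a fixed member of $\mathcal A$ has probability at most $e^{-ck}$, by Hoeffding's inequality.

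Otherwise $|\lambda S_{ii}|<1/2$ on $I_-$. Then the set $\{i:v_i>1/4\}\in\mathcal A$ has at most $2k$ elements and contains at least $k/3$ support indices. A fixed set of this size contains at most $4k/m$ support indices in expectation, so this event also has probability at most $e^{-ck}$. A union bound over $\mathcal A$ completes the proof. □

**Lemma 3.4** *Under the assumptions of Lemma 3.3, let $g\sim N(0,I)$ be independent of $z$, let $\chi\in R$ be fixed, and put $U^+=U+\operatorname{span}\{S(\chi z+g)\}$. Outside a negligible event,*

$$\|P_{U^+}\bar z\|\le C\Big(\frac{\ell^3}{\sqrt k}+\frac{|\chi|}{\ell^6\sqrt N}\Big). \tag{3.8}$$

**Proof** Let $A=(I-P_U)S$ and $v=A(\chi z+g)$. Let $U_1$ be spanned by the first $p$ left singular vectors of $A$. Put $A'=(I-P_{U_1})A$, and let $w$ be the vector of column norms of $A'$. All the bounds below hold outside negligible events.

Let $\sigma_i$ be the singular values of $A$ in decreasing order, and let $\tilde\sigma_i=\min\{\sigma_i,\sigma_p\}$. Given $z$, the variable $\|v\|^2$ stochastically dominates $\sum\tilde\sigma_i^2g_i^2$. If $A'\ne0$, this sum is less than half its mean with probability at most

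$$\exp\Big(-\frac{(\sum\tilde\sigma_i^2)^2}{16\sum\tilde\sigma_i^4}\Big)\le e^{-p/16}.$$

Therefore $\|v\|\ge\|w\|/2$.

Put $e=A'^T\bar z$. Lemma 3.1(ii), applied to the columns of $A'$ and to $w$, gives $|e_i|\le\ell^2w_i/\sqrt k$ for all $i$, and

$$\sum_{i:z_i\ne0}w_i\le(\sqrt N/m+\ell^2)\|w\|\le2\ell^{16}\|w\|.$$

The vector $e$ depends only on the support of $z$. The Gaussian tail bound, and Hoeffding's inequality for the signs of $z$, therefore give

$$|g^Te|\le\frac{\ell^3\|w\|}{\sqrt k},\qquad |z^Te|\le\frac{\ell^2}k(2\eta\ell^{16}+\ell)\|w\|\le\frac{3\|w\|}{\ell^6\sqrt N}.$$

Now $|v^T\bar z|\le\|v\|\,\|P_{U_1}\bar z\|+|g^Te|+|\chi|\,|z^Te|$, and $U^+$ is the orthogonal sum of $U$ and $\operatorname{span}\{v\}$. Applying Lemma 3.1(ii) to $U$ and $U_1$ proves (3.8). □

## 4. Newton Queries and Their Information Content

Fix a method that makes $T=\lfloor m/\ell^2\rfloor-1$ queries on (3.4). Our bounds will be uniform in its seed, so we assume that it is deterministic. The matrix $D_1+D_2M$ is singular exactly when $D_1+D_2$ is. Singular queries thus give no information, and we may exclude them.

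With $d=(I+W)\xi$, equation (1.3) becomes

$$\xi=SW\xi+f',\qquad S=(D_1+D_2)^{-1}(D_2-D_1),\quad f'=(D_1+D_2)^{-1}f. \tag{4.1}$$

We answer each query by the following forward substitution. The matrices $V_t$ have orthonormal columns and are empty before the first round.

**Algorithm 1 (One Round)**

**Step 0.** Let $\xi_0:=f_0'$ and $t:=1$.

**Step 1.** For $r=1,\ldots,\ell$, append to $V_t$ a unit vector supported in slot $r$. It is the normalized component of slot $r$ of $\xi_{t-1}$ orthogonal to $\mathbf 1$ and to the earlier columns in that slot. If this component vanishes, use a default vector with the same orthogonality that depends only on those earlier columns.

**Step 2.** For $r=1,\ldots,\ell$, observe one by one the $\ell$ new columns of $Y_{t,r}=\kappa^{-1}W_{t,r}V_t$.

**Step 3.** Compute $W_{t,r}\xi_{t-1}=\kappa Y_{t,r}V_t^T\xi_{t-1}$ for all $r$, and then $\xi_t$ from (4.1). If $t<m$, let $t:=t+1$ and go to Step 1.

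**Step 4.** Return $d=\xi+W\xi$ and $Md=\xi-W\xi$.

We add a final round with $D_1=D_2=I$ and $f=2\hat x$, in which $\xi=\hat x$. Each $V_t$ has at most $m/\ell$ columns at the end.

Each execution of Step 1 and each observation of a column takes one unit of time. Let $H_\tau$ be the list of columns observed up to time $\tau$. It determines the current $V_t$ and the current query.

We call the pairs $(t,r)$ with $t\ge1$ *stages* and number them lexicographically by $j=1,\ldots,m\ell$. For $j=(t,r)$, define recursively

$$a_j=V_t^T\bar s_{t-1},\qquad\alpha_j=\gamma_ra_j/\kappa-2\varepsilon_{j-1},\qquad\varepsilon_j=Y_j^Tz_j-\alpha_j^\circ, \tag{4.2}$$

where $\varepsilon_{j-1}$ is omitted if $r=1$. Here $Y_j$ contains the columns observed so far, and the superscript $\circ$ restricts a vector to those columns. The vector $\alpha_j$ contains all entries for which its formula is currently defined. In particular, each entry is defined before the corresponding column of $Y_j$ is observed. Given $H_\tau$, both $a_j$ and $\alpha_j$ depend only on the hidden vectors $z_{<j}$.

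By (3.3), $Y_j-z_j\alpha_j^{\circ T}$ consists of the observed columns of $\Gamma_jV_t$. Apply Gram-Schmidt orthogonalization to the columns of $(\Pi-\bar s_{t-1}\bar s_{t-1}^T)V_t$. By rotational invariance of $G_j$,

$$Y_j=z_j\alpha_j^{\circ T}+G_j'R_j,\qquad R_j^TR_j=\Sigma_j:=I-a_j^\circ a_j^{\circ T}, \tag{4.3}$$

where $R_j$ is upper triangular. Each column of $G_j'$, called an *innovation*, is standard Gaussian and independent of the hidden vectors and of the past. When orthogonalization produces zero, we supply an independent innovation with coefficient zero.

If $\|a_j^\circ\|<1$, let $L_j$ be the density at $Y_j$ of independent rows with laws $N((z_j)_i\alpha_j^\circ,\Sigma_j)$, relative to standard Gaussian rows. By (4.3), $L_j$ is the product of the conditional likelihood ratios of the successive columns of $Y_j$. Since $\|z_j\|=1$, it is proportional, as a function of $z_j$, to $\exp(\sqrt k\,h_j^Tz_j)$, where

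$$\beta_j=\Sigma_j^{-1}\alpha_j^\circ,\qquad h_j=Y_j\beta_j/\sqrt k. \tag{4.4}$$

**Definition 3** *Stage $j=(t,r)$ is tame at time $\tau$ if the following have held at all times up to $\tau$:*

*(T1) $N\|a_j\|^2\le b$, and $\|\varepsilon_{j-1}\|^2\le b$ if $r>1$;*

*(T2) $\|h_j\|_\infty\le\eta$;*

*(T3) $Y_j$ is regular.*

Tameness depends only on $z_{<j}$ and $H_\tau$. Condition (T1) implies

$$\|\alpha_j\|^2\le B/4,\qquad\|\beta_j\|^2\le B,\qquad\|\beta_j-\alpha_j^\circ\|\le1. \tag{4.5}$$

**Lemma 4.1** *Outside a negligible event, $\|\varepsilon_j\|^2\le b$ for all stages and times, and (T2) holds after every observation at a stage for which (T1) holds.*

**Proof** By (4.3), $\varepsilon_j=R_j^TG_j'^Tz_j$. Here $\|R_j\|\le1$, and $G_j'^Tz_j$ is standard Gaussian of dimension at most $m$. This proves the first assertion.

Next, $Y_j\beta_j=z_j\alpha_j^{\circ T}\beta_j+G_j'w$, where $w=R_j^{-T}\alpha_j^\circ$. Given the hidden vectors, each entry of $w$ is determined before its innovation is drawn. Moreover, $\|w\|^2=\alpha_j^{\circ T}\beta_j\le B$ while (T1) holds. Thus each entry of $G_j'w$, stopped when (T1) fails, is a martingale with conditionally Gaussian increments and total conditional variance at most $B$. Outside a negligible event,

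$$\|h_j\|_\infty\le B/k+\ell\sqrt{B/k}=\ell^{-22}+\ell^{-10}\le\eta.\qquad\square$$

Let $\mathbb P$ be the law of the experiment just described. For $0\le\sigma\le m\ell$, let $\mathbb P_\sigma$ be the law obtained when all columns at stages $j>\sigma$ are replaced by independent standard Gaussian vectors. Algorithm 1 and (4.2) still make sense under $\mathbb P_\sigma$. Only the conditional laws of the columns at stage $\sigma$ then involve $z_\sigma$. Hence, by (4.4),

$$\text{under }\mathbb P_\sigma,\text{ given }z_{<\sigma}\text{ and }H_\tau\text{ with }\sigma\text{ tame, }z_\sigma\text{ has law }\mu_{h_\sigma}. \tag{4.6}$$

To transfer estimates from $\mathbb P_\sigma$ to $\mathbb P$, we define stopping times $\tau_\sigma$ by backward induction on $\sigma$, beginning with $\tau_{m\ell}=\infty$. Say that stage $j$ is *quiet* at time $\tau$ if it is tame and $\tau<\tau_j$.

Given $z_{\le\sigma}$ and $H_\tau$, define for $j>\sigma$ a measure $\nu_{\sigma j}(\tau)$ on $(z_{\sigma+1},\ldots,z_j)$. Its density relative to the uniform probability measure is

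$$L_{\sigma+1}\cdots L_j\cdot1\{\sigma+1,\ldots,j-1\text{ are quiet and }j\text{ is tame}\}, \tag{4.7}$$

interpreted as zero when the indicator vanishes. If a column at one of the stages $\sigma+1,\ldots,j$ is observed at time $\tau$, let $\mathcal L$ be its conditional likelihood ratio and put

$$\Delta_{\sigma j}(\tau)=\int(\mathcal L-1)\,d\nu_{\sigma j}(\tau-1).$$

Otherwise put $\Delta_{\sigma j}(\tau)=0$. Let $\tau_\sigma$ be the first time at which $1+\sum_{\tau'\le\tau}\Delta_{\sigma j}(\tau')>2$ for some $j>\sigma$, and let

$$Z_{\sigma j}(\tau)=1+\sum_{\tau'\le\min\{\tau,\tau_\sigma\}}\Delta_{\sigma j}(\tau').$$

Under $\mathbb P_\sigma$, this is a martingale for the filtration generated by $z_{\le\sigma}$ and $H_\tau$. The indicator in (4.7) can only decrease with time. Hence the mass of $\nu_{\sigma j}(\tau)$ is at most $Z_{\sigma j}(\tau)$ for $\tau\le\tau_\sigma$.

We shall use three properties of these measures.

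**(P1)** Before time $\tau_\sigma$, every $\nu_{\sigma j}$ has mass at most $2$.

**(P2)** For $\sigma<j<j'$, the marginal of $\nu_{\sigma j'}$ on $(z_{\sigma+1},\ldots,z_j)$ has density at most $2$ relative to $\nu_{\sigma j}$. Indeed, this density is $1\{\tau<\tau_j\}$ times the mass of $\nu_{jj'}$.

**(P3)** Under $\nu_{\sigma j}$, the conditional law of $z_j$ given its predecessors is $\mu_{h_j}$, and $h_j=h(Y_j\beta_j)$.

The next lemma shows that these measures approach isotropy geometrically along the chain, whatever the queries have been.

**Lemma 4.2** *Let $t_\sigma$ be the block of stage $\sigma$, taken to be $0$ if $\sigma=0$. At each time before $\tau_\sigma$, for each stage $j>\sigma$ in block $t$ and $\nu=\nu_{\sigma j}$,*

$$\|\alpha_j\|_\nu^2+N\|a_j\|_\nu^2\le J_t,\qquad N\|z_j\|_\nu^2\le CJ_t, \tag{4.8}$$

*where $J_t=2\ell^2+2B\,2^{-(t-t_\sigma-1)^+}$. In particular, $\sum_{t=t_\sigma}^mJ_t\le8B$.*

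**Proof** Write $\|\cdot\|_j$ for the seminorm of $\nu_{\sigma j}$. If this measure is nonzero, then $Y_j$ is regular and $\|Y_j\|\le2\sqrt N$. Split $z_j$ and $\bar z_j$ into their conditional means and fluctuations. By (P1), (P3), Lemma 3.1(i), (3.5) and (4.5),

$$\sqrt N\|z_j\|_j\le C(1+\|\alpha_j\|_j),\qquad\sqrt N\|\bar z_j\|_j\le C(1+\eta\|\alpha_j\|_j). \tag{4.9}$$

Dropping the index $j$, we also have

$$\varepsilon=Y^T(z-\phi_1(Y\beta))+Y^T\phi_3(Y\beta)+(Y^TY/N-I)\beta+(\beta-\alpha^\circ).$$

The same facts therefore give

$$\|\varepsilon_j\|_j\le C(1+\eta^2\|\alpha_j\|_j). \tag{4.10}$$

Let $I_t$ be the largest value of $\|\alpha_j\|_j^2+N\|a_j\|_j^2$ over the stages $j>\sigma$ in block $t$. By tameness and (P1), $I_t\le2B$. Suppose that $t\ge t_\sigma+2$. The matrix $V_t$ is fixed by $H_\tau$, and $\sum\gamma_r\le2$. Thus (P2) and (4.9) give, for $j$ in block $t$,

$$\sqrt N\|a_j\|_j\le C\big(1+\eta\sqrt{I_{t-1}}\big).$$

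By (4.2), (4.10) and (P2),

$$\|\alpha_j\|_j\le C\sqrt\ell\,\big(1+\eta\sqrt{I_{t-1}}\big)+C\eta^2\|\alpha_{j-1}\|_{j-1},$$

where the last term is absent in the first slot. Induction over the slots yields

$$I_t\le C\ell(1+\eta^2I_{t-1})\le\ell^2+I_{t-1}/2.$$

Hence $I_t\le J_t$, and (4.9) gives the bound for $z_j$. □

**Lemma 4.3** *Suppose that column $i$ of stage $j>\sigma$, in block $t$, is observed at time $\tau\le\tau_\sigma$. Put $\omega_i=|(\alpha_j)_i|+\sqrt N|(a_j)_i|$ and $\nu=\nu_{\sigma j}(\tau-1)$. Then, for $j'\ge j$,*

$$\Big(\mathbb E_\sigma\big[|\Delta_{\sigma j'}(\tau)|^p\,\big|\,z_{\le\sigma},H_{\tau-1}\big]\Big)^{2/p}\le\frac{Cp^2J_t}N\int\omega_i^2\,d\nu. \tag{4.11}$$

**Proof** Drop the index $j$, write $\omega=\omega_i$, and evaluate all quantities at time $\tau-1$. Gaussian regression in (4.3) shows that $\mathcal L$ is the density of $N(\psi,(1-\delta)I)$ relative to $N(0,I)$, where

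$$\tilde a=\frac{a_i}{1-\|a^\circ\|^2},\qquad\delta=\tilde aa_i,\qquad\psi=\chi z-\tilde aYa^\circ,\qquad\chi=\alpha_i+\tilde a\,\alpha^{\circ T}a^\circ.$$

On the support of $\nu$, we have

$$\omega^2\le B,\quad|\chi|\le\omega,\quad|\tilde a|\le\frac{2\omega}{\sqrt N},\quad0\le\delta\le\frac{2\omega^2}N,\quad\|\tilde aYa^\circ\|\le4\omega\sqrt{\frac bN}. \tag{4.12}$$

By (P2), $\Delta_{\sigma j'}=\int g(\mathcal L-1)\,d\nu$ for a function $0\le g\le2$.

Let $\mathcal L_+$ be the relative density of $N(\sqrt p\,\psi,(1-p\delta)I)$. The Ornstein-Uhlenbeck operator with correlation $p^{-1/2}$ maps $\mathcal L_+$ to $\mathcal L$. By Nelson's theorem [17], it is a contraction from Gaussian $L^2$ to $L^p$. The left side of (4.11) is therefore at most

$$\iint gg'(\mathcal K-1)\,d\nu\,d\nu', \tag{4.13}$$

where primes denote a second copy of the integration variables and $\mathcal K$ is the Gaussian expectation of $\mathcal L_+\mathcal L_+'$. Direct integration gives

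$$\mathcal K=(1-p^2\delta\delta')^{-N/2}\exp\frac{2p\,\psi^T\psi'-p^2\delta'\|\psi\|^2-p^2\delta\|\psi'\|^2}{2(1-p^2\delta\delta')}.$$

If $\omega\omega'=0$, then $\mathcal K=1$ and $\psi^T\psi'=0$. Otherwise put

$$\theta=\frac{p\omega\omega'}{\sqrt N}\le\ell^{-4},\qquad\Xi=\frac{\sqrt N\,\psi^T\psi'}{\omega\omega'}.$$

By (4.12), $\ln\mathcal K=\theta\Xi+O(\theta^2)$. Hence

$$|\mathcal K-1-p\,\psi^T\psi'|\le C\theta^2e^{|\Xi|}. \tag{4.14}$$

Condition on the predecessors of $z$ and $z'$. By (P3), $\Xi$ is a sum of independent contributions from the $k$ groups. Since $\|\phi_1(Y\beta)\|\le C\sqrt{B/N}$, its mean is $O(B/\sqrt N)=o(1)$. The random part of each contribution is bounded by $\sqrt N/k+C\sqrt{b/k}=o(1)$. By Lemma 3.1(i), the variances sum to at most

$$CN\Big(k\cdot\frac1{k^2m}+\frac b{N^2}\Big)\le C.$$

Bernstein's bound on the moment generating function shows that the conditional expectation of $e^{|\Xi|}$ is at most $C$. By (4.14), the quantity (4.13) is at most

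$$p\Big\|\int g\psi\,d\nu\Big\|^2+\frac{Cp^2}N\Big(\int\omega^2d\nu\Big)^2. \tag{4.15}$$

Test the first integral against a unit vector and apply the Cauchy-Schwarz inequality. By (4.12) and Lemma 4.2,

$$\Big\|\int g\psi\,d\nu\Big\|^2\le C\big(\|z\|_\nu^2+\|a\|_\nu^2\big)\int\omega^2d\nu\le\frac{CJ_t}N\int\omega^2d\nu.$$

Lemma 4.2 also gives $\int\omega^2d\nu\le2J_t$. Substitution in (4.15) proves (4.11). □

**Theorem 4.1** *For all $\sigma<j'$ and all $\tau$, we have $\|Z_{\sigma j'}(\tau)-1\|_{L^p(\mathbb P_\sigma)}\le1/2$. Consequently, $\mathbb P_\sigma(\tau_\sigma<\infty)$ is negligible.*

**Proof** Fix $j>\sigma$. Let $X_\tau$ be the integral in (4.11) if a column of stage $j$ is observed at time $\tau\le\tau_\sigma$, and let $X_\tau=0$ otherwise. This process is predictable. Put $A_j=\sum_\tau X_\tau$.

For fixed hidden vectors, the density (4.7) is a nonnegative supermartingale under $\mathbb P_\sigma$. While it is positive, the sum of $\omega_i^2$ over all defined entries is at most $B$. Multiply the density by $B-\sum_{i\text{ observed}}\omega_i^2$, and integrate over $z_{\sigma+1},\ldots,z_j$. The result is a nonnegative supermartingale whose expected decrease at time $\tau$ is at least $X_\tau$. By (P1),

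$$\mathbb E_\sigma\Big[\sum_{\tau'\ge\tau}X_{\tau'}\,\Big|\,z_{\le\sigma},H_{\tau-1}\Big]\le2B.$$

Expand $A_j^p$ over nondecreasing sequences of times and apply this inequality $p$ times. We get $\mathbb E_\sigma A_j^p\le p!\,(2B)^p$, and so $\|A_j\|_{L^p}\le2pB$.

Let $Q$ be the sum of the right sides of (4.11) over all observations at stages $j>\sigma$ up to time $\tau_\sigma$. Each block has $\ell$ stages, so Lemma 4.2 gives

$$\|Q\|_{L^p}\le Cp^3\ell B^2/N=C\ell^{-5}.$$

The Burkholder-Rosenthal inequality [11] states that, for martingale differences $\Delta_\tau$ and $p\ge2$,

$$\Big\|\sum\Delta_\tau\Big\|_{L^p}\le Cp\Big(\Big\|\sum E[\Delta_\tau^2\mid\text{past}]\Big\|_{L^{p/2}}^{1/2}+\Big(\sum E|\Delta_\tau|^p\Big)^{1/p}\Big).$$

By Lemma 4.3, each term in parentheses is at most $\|Q\|_{L^{p/2}}^{1/2}$. Hence $\|Z_{\sigma j'}(\tau)-1\|_{L^p}\le C\ell^{-1/2}\le1/2$. Markov's inequality gives $\mathbb P_\sigma(Z_{\sigma j'}(\tau)>2)\le2^{-p}$, and there are $m^{O(1)}$ pairs $(j',\tau)$. □

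**Corollary 4.1** *Let $\mathcal Q_\sigma(\tau)$ be the event that all stages $j>\sigma$ are quiet at time $\tau$. Let $\pi\in[0,1]$ be a function of $z_{\le\sigma}$ and $H_\tau$. If $\mathbb E_\sigma\pi$ is negligible, then so are $\mathbb E[\pi1_{\mathcal Q_\sigma(\tau)}]$ and, for $\tau\ge1$, $\mathbb E[\pi1_{\mathcal Q_\sigma(\tau-1)}]$.*

**Proof** At time $0$ the two laws coincide. For $\tau\ge1$, it suffices to treat the larger event $\mathcal Q_\sigma(\tau-1)$. On this event, the density of $\mathbb P$ relative to $\mathbb P_\sigma$ at time $\tau$ is $\prod_{j>\sigma}L_j$.

Suppose first that $\pi$ vanishes on $\{\tau_\sigma<\tau\}$. For $\sigma<m\ell$, averaging over $z_{>\sigma}$ and applying Theorem 4.1 gives

$$\mathbb E[\pi1_{\mathcal Q_\sigma(\tau-1)}]\le\mathbb E_\sigma[\pi Z_{\sigma,m\ell}(\tau)]\le2(\mathbb E_\sigma\pi)^{1/2}.$$

In general, apply this to $\pi1\{\tau_\sigma\ge\tau\}$ at time $\tau$, and to $1\{\tau_\sigma=\tau'\}$ at each time $\tau'<\tau$. The latter terms are negligible by Theorem 4.1. For $\sigma=m\ell$ there is nothing to prove. □

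## 5. Proof of the Lower Bound

We first show that one Newton equation cannot carry a strong signal across $2\ell$ blocks.

**Lemma 5.1** *Let a round begin at time $\tau$, and let $1\le t'\le m-2\ell$. The following event is negligible: all stages in blocks $t\ge t'$ are quiet at time $\tau$, and $N\|a_j\|^2>b$ in block $t'+2\ell$ after Step 1 of this round.*

**Proof** Let $A_t=\|V_t^T\bar s_{t-1}\|$ after the extension of $V_t$ in this round. Consider a stage $j=(t,r)$, $t'\le t<t'+2\ell$, that is tame at time $\tau$. Split $a_j$, $\alpha_j$ and $v=V_t^T\xi_{t-1}$ into old and new entries, marked by $o$ and $n$.

By (4.3), the new columns of $Y_j$ are

$$z_j\alpha_n^T-(Y_o-z_j\alpha_o^T)\frac{a_oa_n^T}{1-\|a_o\|^2}+G_n'R_{nn},\qquad R_{nn}^TR_{nn}=I-\frac{a_na_n^T}{1-\|a_o\|^2}.$$

Consequently,

$$Y_jv=w+\chi z_j+s\,g, \tag{5.1}$$

where $w$ lies in the range of $Y_o$, the vector $g$ is standard Gaussian, and

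$$|\chi|\le2\|\alpha_j\|\,\|v_n\|,\qquad s\ge\sqrt{1-A_t^2}\,\|v_n\|. \tag{5.2}$$

The quantities $w$, $\chi$ and $s$ are determined by $H_\tau$, $z_{<j}$ and the innovations of this round at earlier stages. Given these data, under $\mathbb P_j$ the vectors $z_j$ and $g$ are independent, and $z_j$ has the law in (4.6).

Let $S_j$ be the part of $S$ in slot $r$ of block $t$. By (4.1) and (5.1), after this round the columns of $V_{t+1}$ in slot $r$ lie in

$$U+\operatorname{span}\{S_j(\chi z_j+sg)\}.$$

Here $U$ is spanned by $\mathbf 1$, the old columns, the default vector, $S_jw$ and the corresponding slot of $f'$. It is determined by the same data, and $\dim U<m$.

For $t=t'$, condition also on $g$, add $S_jg$ to $U$, and apply Lemma 3.3. For $t>t'$, apply Lemma 3.4 with coefficient $\chi/s$ whenever $s>0$, and Lemma 3.1(ii) whenever $v_n=0$. The exceptional events are negligible under $\mathbb P_j$.

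Given $z_{\le j}$ and $H_\tau$, these exceptional events depend only on the new innovations at stages up to $j$. Their conditional probabilities are thus the same under $\mathbb P$ and $\mathbb P_j$. Apply Corollary 4.1 to these conditional probabilities, multiplied by the indicator that $j$ is tame. It follows that, on the event that the blocks $t\ge t'$ are quiet at time $\tau$, all the conclusions hold outside a $\mathbb P$-negligible event. We also exclude the exceptional event of Lemma 4.1.

Since $\sum\gamma_r^2=1$, Lemma 3.3 now gives $A_{t'+1}^2\le1-1/1600$. Suppose that $t>t'$ and $A_t^2\le1-1/1600$. By (5.2) and (4.2), either $v_n=0$, or $s>0$ and

$$|\chi|/s\le C\big(\sqrt{\ell N}\,A_t+\sqrt b\big).$$

As $\sqrt{b/N}=\ell^4/\sqrt k$, inequality (3.8) yields

$$A_{t+1}\le\tfrac14\sqrt{b/N}+\tfrac12A_t.$$

In particular, the assumed bound on $A_t$ persists. Therefore

$$A_{t'+2\ell}\le\tfrac12\sqrt{b/N}+2^{1-2\ell}\le\sqrt{b/N}.\qquad\square$$

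**Theorem 5.1** *Outside a negligible event, for every $\rho\le T+1$, all stages in blocks $t>2\ell\rho$ are quiet throughout round $\rho$.*

**Proof** All stages are quiet at time $0$. Suppose that the assertion first fails at time $\tau$, in round $\rho$, at a stage $j$ in a block $t>2\ell\rho$. All stages in blocks beyond $2\ell\rho$ are then quiet at time $\tau-1$. We show that each possible cause of failure is negligible.

(a) The bound on $\varepsilon_{j-1}$ in (T1) fails, or (T2) fails. These cases are covered by Lemma 4.1.

(b) Condition (T3) fails. Under $\mathbb P_{j-1}$, the matrix $Y_j$ is standard Gaussian. Apply Lemma 3.2 and Corollary 4.1 with $\sigma=j-1$.

(c) We have $\tau=\tau_j$. Apply Theorem 4.1 and Corollary 4.1 with $\sigma=j$.

(d) Step 1 makes $N\|a_j\|^2>b$, and $t=2\ell\rho+1$. Apply Lemma 5.1 with $t'=2\ell(\rho-1)+1$.

(e) Step 1 makes $N\|a_j\|^2>b$, and $t>2\ell\rho+1$. Then some stage $\sigma=(t-1,r)$ satisfies $\|P_U\bar z_\sigma\|>\ell^4/\sqrt k$, where $U$ is spanned by the columns of $V_t$ in slot $r$. This stage is tame, and $U$ is determined by $H_\tau$. By (4.6) and Lemma 3.1(ii), this event is negligible under $\mathbb P_\sigma$. Apply Corollary 4.1.

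A union bound over times and stages completes the proof. □

**Proof of Theorem 2.1** Let

$$m=\Big\lfloor\frac{K_n}{2\lceil\log_2K_n\rceil^{11}}\Big\rfloor.$$

Problem (3.4) has dimension $(m+1)m^2\ell^{33}\le n$. Pad it with coordinates on which $M$ is the identity and $q$ is zero. These coordinates give no information and cannot reduce the error, so we ignore them.

By Proposition 3.1, $M\in\mathcal M(n,m)\subset\mathcal M(n,K)$ outside a negligible event. Our distribution is the law of $M$ conditioned on $M\in\mathcal M(n,m)$. This conditioning changes probabilities negligibly. Also, $T\ge cK_n/\log^{13}K_n$.

Let $\mathcal I=\{t:2\ell(T+1)\le t<m\}$. This set omits at most $2m/\ell+1$ blocks. Because of the final round, $\Pi\hat x_t$ lies in the range of $V_{t+1}$. Theorem 5.1 therefore gives, outside a negligible event,

$$|\hat x_t^T\bar s_t|\le\sqrt{b/N}\,\|\hat x_t\|,\qquad t\in\mathcal I.$$

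Let $e$ have blocks $\lambda_t\bar s_t$ for $t\in\mathcal I$, and zero blocks elsewhere. Then

$$|\hat x^Te|\le\sqrt{b/N}\,\|\hat x\|\,\|e\|. \tag{5.3}$$

By Hoeffding's inequality, $\|s_t^+\|^2=1/2+o(1)$ for all $t\ge1$ outside a negligible event. Moreover, $(s_t^+)^T\bar s_t=\sqrt{1-1/m}\,\|s_t^+\|^2$. Since $\lambda_t\in[c,2]$, Proposition 3.1 gives

$$x^{*T}e=\big(1/\sqrt2-o(1)\big)\|x^*\|\,\|e\|,\qquad\|x^*\|\ge c\sqrt m. \tag{5.4}$$

If $\|\hat x-x^*\|\le\|x^*\|/2$, then $\|\hat x\|\le2\|x^*\|$, and (5.3) implies $x^{*T}e\le(1/2+o(1))\|x^*\|\,\|e\|$. This contradicts (5.4) and proves the first inequality of (2.3).

For the second, apply Proposition 2.1 with $K=m$. It gives $\|\Phi(\hat x)\|\ge c/\sqrt m\ge2K_n^{-1/2}$, while $\|\Phi(0)\|=2$. Finally, a negligible probability is less than $1/K_n$ when $K_0$ is large. □

## 6. Conclusion

We have shown that randomized methods built from the Newton equations (1.3) need $n^{1/3}$ solves, up to logarithmic factors, on strongly monotone complementarity problems with polynomial conditioning. Within this class of methods, no choice of MCP-function, smoothing or secant update gives a smaller exponent. On $\mathcal M(n,K)$ with $K\le n^{1/3}$, the fixed-matrix iteration (2.2) is optimal up to logarithmic factors.

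Two questions are not settled here. The first is the gap between our exponent $1/3$ and the exponent $1/2$ of path following when $K$ is larger. The second is whether the bound persists when $M^T$ may be used, and hence for symmetric problems and linear programs. Our construction is not suited to that setting, because power iteration with $W_t^TW_t$ reveals the hidden vectors.
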